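\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\W}{\overrightarrow{W}}
\newcommand{\Wt}{\widetilde{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}
\DeclarePairedDelimiter{\ang}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\|}{\|}

\title{Short Proofs for the Critical Points and Convergence of\\
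Deep Linear Networks Trained with Bures-Wasserstein Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider deep linear networks that fit a covariance matrix in the Bures-Wasserstein distance. Br\'echet, Papagiannouli, An and Mont\'ufar classified the critical points of this loss on matrices of fixed rank, and stated a linear convergence rate for gradient descent from balanced weights. We give short, elementary proofs of both theorems. The classification follows from the fact that a paraboloid touches the loss from above at every point. The rate follows from the same paraboloid and from the arithmetic-geometric mean inequality, applied to the product of the layer gradients. No singular value decomposition is differentiated, and no Hessian of the loss is computed. We recover the original rate on the whole original range of step sizes, and we find that the rate does not require balanced weights.
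\end{abstract}

\section{Introduction}

We study linear networks that generate a centered Gaussian distribution and are trained to minimize the 2-Wasserstein distance to a Gaussian target. This is one of the few Wasserstein generative models whose loss has a closed form, namely the squared Bures-Wasserstein (BW) distance between two covariance matrices.

The analysis of this model by \citet{brechet} has two main results. Their Theorem~4.2, of Eckart-Young-Mirsky type, lists the critical points and minimizers under a rank constraint. Their Theorem~5.7 gives a linear rate for gradient descent. The first proof differentiates a singular value decomposition (SVD). The second estimates the Hessian of the BW loss, carries the estimate block by block through the network, and uses balancedness to bound the gradient from below. It also treats every iterate as exactly balanced, which gradient descent does not ensure (Remark~\ref{rem:balance}).

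Two observations make these steps unnecessary. First, the loss is a squared Frobenius norm minus a convex function, so it lies below its tangent paraboloids. This gives the gradient and the upper bound needed for descent at once. Second, the gradient $E$ at the end-to-end matrix $W$ makes $W^\top E$ symmetric, and the layer gradients multiply to $E(W^\top E)^{N-1}$. This gives a lower bound on the layer gradients that holds for every factorization of $W$.

\subsection{Contributions}

We prove the following, without assuming any result of \citet{brechet}.
\begin{itemize}[leftmargin=*]
\item We derive their classification of critical points and minimizers (Theorem~\ref{thm:crit}) from one inequality (Lemma~\ref{lem:par}).
\item We prove convergence of gradient flow and gradient descent under their margin condition, for arbitrary initial imbalance (Theorems~\ref{thm:GF} and~\ref{thm:GD}). Their gradient descent theorem follows with its exact constants (Corollary~\ref{cor:orig}).
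\item As a by-product we treat their smooth perturbative loss (Theorem~\ref{thm:crittau} and Proposition~\ref{prop:smooth}). For this loss, the hypothesis of their convergence statement needs a correction (Remark~\ref{rem:smooth}).
\end{itemize}

\subsection{Related works}

\paragraph{Low rank matrix approximation}
The classical results are those of \citet{eckart} and \citet{mirsky}. \citet{feizi} identified the best low-rank linear generator in the 2-Wasserstein distance with principal component analysis. The full list of critical points is due to \citet{brechet}, as are the gradient formula in Lemma~\ref{lem:par} and the idea of reading eigenvectors from it. Our simplification lies in how that formula is obtained. We know of no later proof of either of their two main theorems.

\paragraph{Optimization dynamics of deep linear networks}
The deficiency margin was introduced by \citet{arora} for the square loss, with approximately balanced weights. \citet{du} and \citet{nguegnang} controlled the drift of the imbalance under gradient descent by the total decrease of the loss, and we use their induction. Lemma~\ref{lem:layers} is a variant of a bound of \citet{nguegnang}, with a shorter proof. For two layers, \citet{zhang} obtain rates for unbalanced weights from conserved spectral quantities.

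The work closest to Lemma~\ref{lem:PL} is \citet[Lemma~2.3]{elhishi}, from which we take the idea of multiplying the layer gradients. They point to similar arguments of \citet{marion}. They treat the square loss and use the largest singular value of the product. We use all of its singular values, through the factorization bound for Schatten quasi-norms \citep[see, e.g.,][]{shang}, which we reprove. Our additional step is to bound these singular values using the symmetry of $W^\top E$. That step can be viewed as an elementary eigenvalue form of a case of the inequality of \citet{furuta}.

\paragraph{Bures-Wasserstein distance}
The inequality in Lemma~\ref{lem:par} is the duality behind the Procrustes formula for the distance \citep[Theorem~1]{bhatia}. It expresses the semiconcavity of the squared Wasserstein distance, which \citet{chewi} used to analyze gradient descent for barycenters. The singular value bound and the gradient identity in Lemma~\ref{lem:margin} appear in \citet[Lemmas~5.3 and~C.4]{brechet}. Here both are read off from Lemma~\ref{lem:par}.

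\subsection{Notations}

Let $[n]=\{1,\dots,n\}$. We write $|x|$ for the Euclidean norm, $\ang{X,Y}=\tr X^\top Y$, and $\sigma_1(X)\geqslant\sigma_2(X)\geqslant\cdots$ for singular values. The spectral, Frobenius and nuclear norms are $\norm{X}$, $\norm{X}_F$ and $\norm{X}_*=\sum_i\sigma_i(X)$. In a \emph{thin SVD} $USV^\top$, the matrices $U,V$ have orthonormal columns and $S$ is diagonal with positive diagonal entries, in any order. The $n\times m$ matrices of rank $k$ form the manifold $\cM(k)$, and those of rank at most $k$ form the closed set $\cM(\leqslant k)$.

The target covariance is $\Sigma_0=\Omega\Lambda\Omega^\top$, with $\Omega$ orthogonal, $\Lambda=\Diag(\lambda_1,\dots,\lambda_n)$ and $\lambda_1\geqslant\dots\geqslant\lambda_n>0$. We put $A=\Sigma_0^{1/2}$. For $J\subseteq[n]$, the matrix $\Omega_J$ consists of the columns of $\Omega$ indexed by $J$, and $\Lambda_J=\Diag(\lambda_j)_{j\in J}$.

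\section{Linear networks and their layer gradients}\label{sec:nets}

A linear network has weights $\W=(W_1,\dots,W_N)$ with $W_j\in\bR^{d_j\times d_{j-1}}$, $d_0=m$ and $d_N=n$. We write $W_{j:i}=W_j\cdots W_i$, with empty products equal to the identity, and $W=W_{N:1}$ for the end-to-end matrix. If a loss has gradient $E$ at $W$, then its gradient with respect to $W_j$ is
\begin{equation}\label{eq:G}
G_j=W_{N:j+1}^\top\,E\,W_{j-1:1}^\top .
\end{equation}
We need two facts of linear algebra, both proved in Appendix~\ref{app:nets}. The first assumes nothing about the individual layers.

\begin{lemma}[Lower bound on the layer gradients]\label{lem:PL}
Let $E\in\bR^{n\times m}$ and $c>0$. If $W^\top E$ is symmetric and $WW^\top\succeq c^2I$, then the matrices \eqref{eq:G} satisfy
\[
\sum_{j=1}^N\norm{G_j}_F^2\geqslant N c^{\frac{2(N-1)}{N}}\norm{E}_F^2 .
\]
\end{lemma}

The second bounds the layers from above. It serves only to choose the step size.

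\begin{definition}[Imbalance]
Let $D_j=W_{j+1}^\top W_{j+1}-W_jW_j^\top$ and $\delta(\W)=\sum_{j=1}^{N-1}\norm{D_j}$. The weights are \emph{balanced} if $\delta(\W)=0$.
\end{definition}

\begin{lemma}[Upper bound on the layers]\label{lem:layers}
For all $j\in[N]$ we have $\norm{W_j}^2\leqslant\norm{W}^{2/N}+2\delta(\W)$.
\end{lemma}

By \eqref{eq:G} we have $W_{j+1}^\top G_{j+1}=G_jW_j^\top$. Hence, when every $W_j$ is replaced by $W_j-\eta G_j$, the terms of first order in $\eta$ cancel and $D_j$ changes by
\begin{equation}\label{eq:drift}
\eta^2\big(G_{j+1}^\top G_{j+1}-G_jG_j^\top\big).
\end{equation}

\section{Wasserstein generative linear networks}\label{sec:loss}

\subsection{The Bures-Wasserstein loss}

With a standard Gaussian input, the network output has covariance $WW^\top$. Its squared BW distance to $\Sigma_0$ is
\begin{equation}\label{eq:L}
L^1(W)=\tr\big(WW^\top+\Sigma_0-2(AWW^\top A)^{1/2}\big)=\norm{W}_F^2+\tr\Sigma_0-2\norm{AW}_* .
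\end{equation}
The loss on parameter space is $L^N(\W)=L^1(W_{N:1})$. The next lemma, proved in Appendix~\ref{app:BW}, is used in all that follows.

\begin{lemma}[Tangent paraboloid]\label{lem:par}
Let $W\in\cM(k)$, let $AW=USV^\top$ be a thin SVD, and put
\[
T=AUV^\top,\qquad \rho=\tr\Sigma_0-\norm{T}_F^2=\tr\big(\Sigma_0(I-UU^\top)\big).
\]
Then
\begin{equation}\label{eq:par}
L^1(X)\leqslant\norm{X-T}_F^2+\rho\quad\text{for all }X\in\bR^{n\times m},\text{ with equality at }X=W .
\end{equation}
The restriction $L^1|_{\cM(k)}$ is smooth, and its gradient at $W$ is $2(W-T)$.
\end{lemma}

Note that $T=KW$ for the symmetric matrix $K=AUS^{-1}U^\top A$. If $k=n$, then $\cM(k)$ is open and $U$ is orthogonal, so that $K=A(AWW^\top A)^{-1/2}A$ and
\begin{equation}\label{eq:full}
L^1(W)=\norm{W-T}_F^2,\qquad \nabla L^1(W)=2(W-T)=2(I-K)W,\qquad TT^\top=\Sigma_0 .
\end{equation}

\subsection{Smooth perturbative loss}

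For $\tau>0$, the perturbative loss $L^1_\tau$ is the squared BW distance from $\Sigma_\tau=WW^\top+\tau I$ to $\Sigma_0$, and $L^N_\tau(\W)=L^1_\tau(W_{N:1})$. Thus $L^1_\tau(W)=L^1(\Wt)$ for the $n\times(m+n)$ matrix $\Wt=(W\ \ \sqrt{\tau}I)$, which always has rank $n$. So $L^1_\tau$ is smooth, and \eqref{eq:full} applied to $\Wt$ gives, with $K=A(A\Sigma_\tau A)^{-1/2}A$,
\begin{equation}\label{eq:tau}
L^1_\tau(W)=\norm{(I-K)W}_F^2+\tau\norm{I-K}_F^2,\qquad
\nabla L^1_\tau(W)=2(I-K)W,\qquad K\Sigma_\tau K=\Sigma_0 .
\end{equation}

\section{Critical points}\label{sec:crit}

In this section the eigenvalues of $\Sigma_0$ are distinct and $1\leqslant k\leqslant\min\{n,m\}$. The proofs are in Appendix~\ref{app:crit}.

\subsection{Critical points of \texorpdfstring{$L^1$ over $\cM(k)$}{L1 over M(k)}}

\begin{theorem}[{\citealp[Theorem~4.2]{brechet}}]\label{thm:crit}
The critical points of $L^1|_{\cM(k)}$ are exactly the matrices
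\[
W=\Omega_J\Lambda_J^{1/2}V^\top,\qquad J\subseteq[n],\quad |J|=k,\quad V\in\bR^{m\times k},\quad V^\top V=I_k .
\]
The loss at such a point is $\sum_{j\notin J}\lambda_j$. The minimizers of $L^1$ over $\cM(\leqslant k)$ are exactly those with $J=[k]$. In particular, the infimum over $\cM(k)$ is attained and equals the minimum over $\cM(\leqslant k)$.
\end{theorem}

By Lemma~\ref{lem:par}, a point is critical when it is the vertex $T$ of its own paraboloid. The proof consists in noting that $W=T$ is the eigenvector equation $US=\Sigma_0U$.

\subsection{Critical points of the perturbative loss}

\begin{theorem}[{\citealp[Theorem~4.5]{brechet}}]\label{thm:crittau}
The critical points of $L^1_\tau|_{\cM(k)}$ are exactly the matrices $\Omega_J(\Lambda_J-\tau I)^{1/2}V^\top$, with $J,V$ as above and $\lambda_j>\tau$ for all $j\in J$. The loss at such a point is $\sum_{j\notin J}(\sqrt{\lambda_j}-\sqrt{\tau})^2$. If $\tau<\lambda_k$, the minimizers over $\cM(\leqslant k)$ are exactly those with $J=[k]$.
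\end{theorem}

The conditions on $\tau$ say only that the listed matrices are real and have rank $k$.

\section{Convergence analysis}\label{sec:conv}

The eigenvalues of $\Sigma_0$ may now repeat. The proofs for this section are in Appendix~\ref{app:conv}.

\begin{definition}[Modified deficiency margin]
A matrix $W$ has \emph{margin} $c>0$ if $\sqrt{L^1(W)}\leqslant\sqrt{\lambda_n}-c$.
\end{definition}

This is Definition~5.2 of \citet{brechet}. They write the left side as the minimum of $\norm{(WW^\top)^{1/2}-AO}_F$ over orthogonal $O$, which equals $\sqrt{L^1(W)}$ by \citet[Theorem~1]{bhatia}. Throughout we abbreviate
\[
\gamma=c^{\frac{2(N-1)}{N}} .
\]

\begin{lemma}\label{lem:margin}
If $W$ has margin $c$, then $L^1$ is smooth near $W$, and with $E=\nabla L^1(W)$:
\begin{enumerate}[label=(\alph*)]
\item $L^1(X)\leqslant L^1(W)+\ang{E,X-W}+\norm{X-W}_F^2$ for all $X$;
\item $W^\top E$ is symmetric, $WW^\top\succeq c^2I$, and $\norm{W}\leqslant\sqrt{\lambda_1}+\sqrt{L^1(W)}$;
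\item $\norm{E}_F^2=4L^1(W)$.
\end{enumerate}
\end{lemma}

Together with Lemma~\ref{lem:PL}, this gives a Polyak-\L{}ojasiewicz inequality. At \emph{all} weights whose product has margin $c$,
\begin{equation}\label{eq:PL}
\norm{\nabla L^N(\W)}_F^2=\sum_{j=1}^N\norm{G_j}_F^2\geqslant 4N\gamma\,L^N(\W).
\end{equation}

\subsection{Convergence of gradient flow for the BW loss}

\begin{theorem}\label{thm:GF}
If $W(0)$ has margin $c$, then the gradient flow of $L^N$ exists for all $t\geqslant0$, and $L^1(W(t))\leqslant e^{-4N\gamma t}L^1(W(0))$.
\end{theorem}

For balanced weights, \citet[Remark~5.6]{brechet} give the exponent $4N\gamma\,c^3\sqrt{\lambda_n}/C^2$, where $C=2(L^1(W(0))+\tr\Sigma_0)$. This is at most $N\gamma$, since $c^2\leqslant\lambda_n\leqslant C/2$.

\subsection{Convergence of gradient descent for the BW loss}

Gradient descent is the iteration $\W(k+1)=\W(k)-\eta\nabla L^N(\W(k))$.

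\begin{theorem}\label{thm:GD}
Let $W(0)$ have margin $c$. Put $b=\sqrt{\lambda_1}+\sqrt{L^1(W(0))}$ and $\beta=\big(b^{2/N}+2\delta(\W(0))\big)^{1/2}$. If
\[
0<\eta\leqslant\frac{1}{8N\beta^{2N-2}},
\]
then all iterates are well defined, and $L^1(W(k))\leqslant(1-2\eta N\gamma)^k\,L^1(W(0))$ for all $k\geqslant0$.
\end{theorem}

\begin{corollary}[{\citealp[Theorem~5.7]{brechet}}]\label{cor:orig}
Let $\W(0)$ be balanced and let $W(0)$ have margin $c$. Take any $M\geqslant\norm{A}_F$ and put
\[
\Delta=\frac{2^{N+1}}{c^{2N}}N^2M^{\frac{4N-3}{N}}\sqrt{\lambda_1}+8N(N-1)M^{\frac{3N-4}{N}}\big(M^{\frac1N}+\norm{A}_F\big).
\]
If $0<\eta\leqslant N\gamma/(2\Delta)$ and $\epsilon>0$, then $L^1(W(k))\leqslant\epsilon$ for all
\[
k\geqslant\frac{1}{2\eta N\gamma}\log\frac{L^1(W(0))}{\epsilon}.
\]
\end{corollary}

The original statement takes $M^2=2L^1(W(0))+\norm{A}_F^2$, and its proof takes $M^2=2(L^1(W(0))+\norm{A}_F^2)$. The corollary covers both. The original also imposes two further upper bounds on $\eta$, which we do not need.

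\begin{remark}\label{rem:balance}
Balancedness can be lost in one step. Take $N=2$ and $W_1=W_2=\Diag(1,2)$, and let $\Sigma_0$ be non-diagonal and close to $WW^\top$. Symmetry of $W^\top E$ gives $E_{12}=4E_{21}$. These entries are nonzero, since otherwise $T$ and $\Sigma_0=TT^\top$ would be diagonal. The increment \eqref{eq:drift} then has trace $3\eta^2(E_{12}^2-E_{21}^2)>0$.
\end{remark}

\subsection{Convergence for the smooth loss}

\begin{proposition}\label{prop:smooth}
Let $c,\tau>0$ and $\theta=c^2/(c^2+\tau)$.
\begin{enumerate}[label=(\roman*)]
\item If $W(t)W(t)^\top\succeq c^2I$ for all $t\geqslant 0$ along the gradient flow of $L^N_\tau$, then $L^1_\tau(W(t))\leqslant e^{-4\theta N\gamma t}L^1_\tau(W(0))$.
\item If $\Wt(0)$ has margin $\sqrt{c^2+\tau}$, then the hypothesis of (i) holds. In this case the conclusion of Theorem~\ref{thm:GD} also holds, with $L^1_\tau$ in place of $L^1$ throughout and with contraction factor $1-2\theta\eta N\gamma$.
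\end{enumerate}
\end{proposition}

\begin{remark}\label{rem:smooth}
Theorem~5.5 of \citet{brechet} states the exponent $4N\gamma c^2\sqrt{\tau\lambda_n}/C_\tau^2$, where $C_\tau=2(L^1_\tau(W(0))+\tr\Sigma_0)$. Its proof uses the hypothesis of (i). Under that hypothesis the loss tends to zero, which forces $c^2+\tau\leqslant\lambda_n\leqslant C_\tau/2$, so the exponent in (i) is the larger one.

Their statement, however, assumes only balancedness and an initial margin $c$, and this does not suffice for the smooth loss. Take $n=m=N=1$, $\Sigma_0=1$, $\tau=0.99$ and $W(0)=1$. Both $W(0)$ and $\Wt(0)$ have margin $c=1/2$, and the stated exponent exceeds $0.1$. But $L^1_\tau=(\sqrt{W^2+\tau}-1)^2$, so $W(t)\to0.1$ and $-\frac{d}{dt}\log L^1_\tau=4W^2/(W^2+\tau)\to0.04$.
\end{remark}

\section{Conclusion}

We gave short proofs of the critical point theorem and the gradient descent theorem for linear networks with the BW loss. The tangent paraboloid replaces the differential of the SVD and the Hessian of the loss. The product of the layer gradients replaces balancedness, so that the imbalance affects only the admissible step size. The margin condition still forces the end-to-end matrix to have rank $n$, and it would be useful to have rates for networks with a narrower layer.

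\appendix
\section*{Appendix}

\begin{itemize}[leftmargin=*]
\item Appendix~\ref{app:summary} compares the ingredients of the original proofs and ours.
\item Appendices~\ref{app:BW} and~\ref{app:nets} prove the lemmas on the loss and on linear networks.
\item Appendices~\ref{app:crit} and~\ref{app:conv} prove the results on critical points and on convergence.
\end{itemize}

\section{Summary of the results}\label{app:summary}

Table~\ref{tab:summary} shows what replaces each step of the original proofs. We use only textbook tools: the SVD and QR factorizations, the min-max principle and Weyl's inequality for singular values, Jensen's inequality, and the smoothness of the square root on positive definite matrices.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.22\textwidth}p{0.38\textwidth}p{0.30\textwidth}}
\toprule
Step & \citet{brechet} & This paper\\
\midrule
Gradient on $\cM(k)$ & Differential of the SVD & Inequality \eqref{eq:par}\\[2pt]
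Upper bound on $W$ & Kantorovich duality & Equality case of \eqref{eq:par}\\[2pt]
Descent in one step & Hessian of the BW loss, cited spectral bounds for it, block Hessian of $L^N$ & Inequality \eqref{eq:par}\\[2pt]
Lower bound on $\nabla L^N$ & Exact balancedness of every iterate & Lemma~\ref{lem:PL}, for all weights\\[2pt]
Upper bound on $W_j$ & Exact balancedness of every iterate & Lemma~\ref{lem:layers}, for all weights\\
\bottomrule
\end{tabular}
\caption{Ingredients of the proofs. Theorem~\ref{thm:crit} needs only the first row.}
\label{tab:summary}
\end{table}

\section{Properties of the Bures-Wasserstein loss}\label{app:BW}

\begin{proof}[Proof of Lemma~\ref{lem:par}]
By \eqref{eq:L}, the right side of \eqref{eq:par} minus the left side equals
\[
2\big(\norm{AX}_*-\ang{UV^\top,AX}\big).
\]
This is nonnegative, as one sees by expanding $AX$ in its SVD and using $\norm{UV^\top}\leqslant1$. It vanishes at $X=W$, where both terms equal $\tr S$.

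For smoothness, fix $k$ independent rows of $W$. For $X\in\cM(k)$ near $W$, Gram-Schmidt applied to the same rows of $X$ gives an orthonormal basis $Q\in\bR^{m\times k}$ of its row space, smooth in $X$. Then $\norm{AX}_*=\norm{AXQ}_*=\tr\big((Q^\top X^\top\Sigma_0XQ)^{1/2}\big)$ is smooth, because the matrix under the root is positive definite.

The two sides of \eqref{eq:par} are thus smooth on $\cM(k)$, and their difference is minimal at $W$. So they have the same differential there, namely $\ang{2(W-T),\cdot\,}$. Finally, $W-T=(I-K)W$ is tangent to $\cM(k)$, being the velocity of the curve $e^{t(I-K)}W$ at $t=0$.
\end{proof}

\section{General results for linear networks}\label{app:nets}

\begin{proof}[Proof of Lemma~\ref{lem:PL}]
Put $H=W^\top E$. Since $W_{j:1}^\top W_{N:j+1}^\top=W^\top$, we have
\[
Z:=G_N\cdots G_1=EH^{N-1}.
\]
It suffices to prove the two inequalities
\begin{equation}\label{eq:two}
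\sum_j\norm{G_j}_F^2\geqslant N\sum_i\sigma_i(Z)^{2/N},\qquad\quad \sigma_i(Z)\geqslant c^{N-1}\sigma_i(E)^N .
\end{equation}

For the first, we may assume $Z\neq0$. Let the columns of $Q_0$ be orthonormal right singular vectors of $Z$ for its nonzero singular values. Take successive thin QR factorizations $G_jQ_{j-1}=Q_jR_j$, with positive diagonals. They exist because $ZQ_0$ has full column rank. Then $Q_N(R_N\cdots R_1)$ is the QR factorization of $ZQ_0$, whose columns are orthogonal with lengths $\sigma_i(Z)$. Hence $\prod_j(R_j)_{ii}=\sigma_i(Z)$. Since $\norm{G_j}_F\geqslant\norm{G_jQ_{j-1}}_F=\norm{R_j}_F$, the arithmetic-geometric mean inequality gives
\[
\sum_j\norm{G_j}_F^2\geqslant\sum_i\sum_j(R_j)_{ii}^2\geqslant N\sum_i\sigma_i(Z)^{2/N}.
\]

For the second, we may assume $s:=\sigma_i(E)>0$. Let $x$ be a unit vector in the span of the first $i$ left singular vectors of $E$, and let $y=E^\top x$. Then $|y|\geqslant s$ and
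\[
|Hy|=|W^\top Ey|\geqslant c|Ey|\geqslant cs|y| .
\]
As $H$ is symmetric, Jensen's inequality in an eigenbasis of $H$ gives
\[
|Z^\top x|=|H^{N-1}y|\geqslant\big(|Hy|/|y|\big)^{N-1}|y|\geqslant c^{N-1}s^N .
\]
This holds on the unit sphere of an $i$-dimensional subspace, so the min-max principle gives the second inequality in \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layers}]
Choose a unit vector $x_0$ with $|W_1x_0|=\norm{W_1}$, and then unit vectors $x_j$ and numbers $r_j\geqslant0$ with $W_jx_{j-1}=r_jx_j$. Since $|W_j^\top x_j|\geqslant x_{j-1}^\top W_j^\top x_j=r_j$,
\[
r_{j+1}^2=|W_j^\top x_j|^2+x_j^\top D_jx_j\geqslant r_j^2-\norm{D_j}.
\]
Also $r_1\cdots r_N=|Wx_0|\leqslant\norm{W}$, so $r_i^2\leqslant\norm{W}^{2/N}$ for some $i$. Therefore $\norm{W_1}^2=r_1^2\leqslant\norm{W}^{2/N}+\delta(\W)$. The claim follows because $\norm{W_{j+1}}^2\leqslant\norm{W_j}^2+\norm{D_j}$.
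\end{proof}

\section{Proofs of Section~\ref{sec:crit}}\label{app:crit}

\subsection{Critical points of the BW loss}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
By Lemma~\ref{lem:par}, $W$ is critical if and only if $W=T$. Multiplying this equation by $A$ on the left and by $V$ on the right gives $US=\Sigma_0U$, so the columns of $U$ are eigenvectors of $\Sigma_0$. The eigenvalues are simple. Hence, after reordering the SVD and moving signs into $V$, we have $U=\Omega_J$ and $W=T=\Omega_J\Lambda_J^{1/2}V^\top$. Conversely, for such a $W$ the factorization $AW=\Omega_J\Lambda_JV^\top$ is a thin SVD. So $T=W$, and $L^1(W)=\rho=\sum_{j\notin J}\lambda_j$.

By \eqref{eq:L}, the loss is continuous and tends to infinity with $\norm{W}_F$, so it has a minimizer on the closed set $\cM(\leqslant k)$. A minimizer of rank $r$ is critical on $\cM(r)$, so it has the form above with $|J|=r\leqslant k$, where $J=\emptyset$ stands for $W=0$. Among these sets, $J=[k]$ is the only one that minimizes $\sum_{j\notin J}\lambda_j$.
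\end{proof}

\subsection{Critical points of the perturbative loss}

\begin{proof}[Proof of Theorem~\ref{thm:crittau}]
The gradient $2(I-K)W$ in \eqref{eq:tau} is again tangent to $\cM(k)$. So, if $W=USV^\top$ is now a thin SVD of $W$ itself, then $W$ is critical if and only if $KU=U$. In that case
\[
\Sigma_0U=K\Sigma_\tau KU=KU(S^2+\tau I)=U(S^2+\tau I),
\]
which gives the stated form. Conversely, for $W$ of that form, $\Sigma_\tau$ is diagonal in the basis $\Omega$, with entries $\lambda_j$ for $j\in J$ and $\tau$ otherwise. This gives $K\Omega_J=\Omega_J$ and the stated value. As before, a minimizer over $\cM(\leqslant k)$ exists and is of this form with $|J|\leqslant k$. Since $(\sqrt{\lambda}-\sqrt{\tau})^2$ is positive and strictly increasing for $\lambda>\tau$, the only optimal set is $J=[k]$.
\end{proof}

\section{Proofs of Section~\ref{sec:conv}}\label{app:conv}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
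If $\rank W<n$, then Lemma~\ref{lem:par} gives $L^1(W)\geqslant\rho\geqslant\lambda_n$, which contradicts the margin. So $L^1$ is smooth near $W$ and \eqref{eq:full} holds. This gives (c) and the symmetry of $W^\top E=2W^\top(I-K)W$. Item (a) is \eqref{eq:par} expanded around $W$. Finally, $TT^\top=\Sigma_0$ and Weyl's inequality give $|\sigma_i(W)-\sqrt{\lambda_i}|\leqslant\norm{W-T}\leqslant\sqrt{L^1(W)}$. The cases $i=n$ and $i=1$ complete (b).
\end{proof}

\subsection{Proof of gradient flow convergence}

\begin{proof}[Proof of Theorem~\ref{thm:GF}]
Along the flow, $\frac{d}{dt}L^N=-\norm{\nabla L^N}_F^2$. So the margin persists, and \eqref{eq:PL} gives $\frac{d}{dt}L^N\leqslant-4N\gamma L^N$. By Cauchy-Schwarz, the path up to time $t$ has length at most $\sqrt{tL^1(W(0))}$. On bounded time intervals it therefore stays in a compact set near which $L^N$ is smooth, so it extends to all $t\geqslant0$.
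\end{proof}

\subsection{Proof of gradient descent convergence}

\begin{proof}[Proof of Theorem~\ref{thm:GD}]
Dividing each $W_j$ by $\beta$, dividing $A$ and $c$ by $\beta^N$, and multiplying $\eta$ by $\beta^{2N-2}$ preserves the iteration and the claim. So assume $\beta=1$. Write $\ell_k=L^1(W(k))$ and $g_k=\norm{\nabla L^N(\W(k))}_F$. Then $N\eta\leqslant1/8$, and the margin gives $2\sqrt{\ell_0}\leqslant b\leqslant1$. We prove by induction that
\begin{equation}\label{eq:descent}
\ell_{k+1}\leqslant\ell_k-\tfrac{\eta}{2}\,g_k^2 .
\end{equation}
Every iterate then has margin $c$, and \eqref{eq:PL} turns \eqref{eq:descent} into $\ell_{k+1}\leqslant(1-2\eta N\gamma)\ell_k$, as required.

Suppose that \eqref{eq:descent} holds at all steps before $k$, and let $W_j$, $G_j$, $E$ refer to step $k$. Then $\ell_k\leqslant\ell_0$, so Lemma~\ref{lem:margin} applies and gives $\norm{W}\leqslant b$ and $\norm{E}_F\leqslant1$. Summing \eqref{eq:descent} gives $\eta\sum_{i<k}g_i^2\leqslant2\ell_0\leqslant1/2$. By \eqref{eq:drift}, the imbalance has grown by at most $2\eta^2\sum_{i<k}g_i^2\leqslant\eta$. Lemma~\ref{lem:layers} now gives $\norm{W_j}^2\leqslant1+2\eta$, and so
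\[
\norm{W_j}\leqslant1+\eta,\qquad \norm{G_j}\leqslant(1+\eta)^{N-1}\leqslant2 .
\]

Let $P(t)=(W_N-tG_N)\cdots(W_1-tG_1)$ for $0\leqslant t\leqslant\eta$. Any product of at most $N$ of these factors has spectral norm at most $(1+3\eta)^N\leqslant e^{3/8}<3/2$. The product rule and $\sum_j\norm{G_j}_F\leqslant\sqrt{N}g_k$ give
\[
\ang{E,P'(0)}=-g_k^2,\qquad \norm{P'(t)}_F\leqslant\tfrac32\sqrt{N}\,g_k,\qquad \norm{P''(t)}_F\leqslant\tfrac32Ng_k^2 .
\]
By Lemma~\ref{lem:margin}(a) and Taylor's formula for $P$,
\[
\ell_{k+1}-\ell_k\leqslant\ang{E,P(\eta)-P(0)}+\norm{P(\eta)-P(0)}_F^2
\leqslant-\eta g_k^2+\big(\tfrac34+\tfrac94\big)N\eta^2g_k^2\leqslant-\tfrac58\,\eta g_k^2 .
\]
This proves \eqref{eq:descent}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:orig}]
Put $a=\norm{A}_F$, so that $c\leqslant\sqrt{\lambda_1}\leqslant a\leqslant M$. The margin gives $b\leqslant2a-c$, hence $bc\leqslant a^2$. We claim that
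\[
\Delta\geqslant4N^2(bc)^{\frac{2(N-1)}{N}} .
\]
For $N=1$, we have $\Delta=4M\sqrt{\lambda_1}/c^2\geqslant4$. For $N\geqslant2$, the second term of $\Delta$ is at least $8N(N-1)a^{4(N-1)/N}$, and $8N(N-1)\geqslant4N^2$. This proves the claim. Balanced weights have $\beta=b^{1/N}$, so $\eta\leqslant N\gamma/(2\Delta)\leqslant1/(8N\beta^{2N-2})$. Theorem~\ref{thm:GD} then gives $L^1(W(k))\leqslant e^{-2\eta N\gamma k}L^1(W(0))$.
\end{proof}

\subsection{Proof of convergence for the smooth loss}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Let $E=\nabla L^1_\tau(W)=2(I-K)W$, so that $W^\top E$ is symmetric. If $WW^\top\succeq c^2I$, then $\norm{E}_F\geqslant2c\norm{I-K}_F$, and \eqref{eq:tau} gives
\begin{equation}\label{eq:theta}
4\theta L^1_\tau(W)\leqslant\norm{E}_F^2\leqslant4L^1_\tau(W).
\end{equation}
By Lemma~\ref{lem:PL}, inequality \eqref{eq:PL} holds for $L^N_\tau$ with $\theta\gamma$ in place of $\gamma$. This proves (i).

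For (ii), the margin of $\Wt$ persists as long as the loss does not increase. Lemma~\ref{lem:margin} applied to $\Wt$ gives $WW^\top+\tau I\succeq(c^2+\tau)I$ and $\norm{W}\leqslant\norm{\Wt}\leqslant\sqrt{\lambda_1}+\sqrt{L^1_\tau(W)}$. Restricted to matrices $(X\ \ \sqrt{\tau}I)$, it also gives item (a) for $L^1_\tau$. So the proof of Theorem~\ref{thm:GD} applies, with \eqref{eq:theta} in place of item (c) and with $\tau$ divided by $\beta^{2N}$ in the rescaling.
\end{proof}

\end{document}
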